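# Robust Tensor Factor Analysis without Variances or Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study loading estimation in a Tucker tensor factor model whose errors are dependent across cells and over time. One-dimensional projections of the errors are required to have only a moment of order $\alpha\in(0,2]$. We determine the minimax rate for each loading matrix and every $\alpha$, without logarithmic factors, and attain it in polynomial time. We also determine the faster minimax rate for centrally symmetric, serially independent errors, for which one moment is as good as two. Finally, we show that the Huber estimator of Barigozzi, He, Li and Trapani attains their sub-Gaussian rate with two moments and without independence.

**Keywords:** Tensor data; Factor model; Infinite variance; Dependent errors; Minimax rate.

## 1. Introduction

This paper concerns the estimation of the $p_k\times r_k$ loading matrices $A_k$ in the model
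$$\mathcal X_t=\mathcal F_t\times_{k=1}^K A_k+\mathcal E_t,\qquad 1\le t\le T. \tag{1.1}$$
The observation $\mathcal X_t$ and the error $\mathcal E_t$ are $p_1\times\dots\times p_K$ tensors, and $\mathcal F_t$ is an $r_1\times\dots\times r_K$ tensor of factors. Put $p=\prod_kp_k$ and $p_{-k}=p/p_k$.

Our starting point is Barigozzi, He, Li and Trapani (2023), henceforth BHLT, who take the errors to be independent across all cells and dates. Let
$$L=\min\{p,Tp_{-1},\dots,Tp_{-K}\},\qquad L^{**}=\min_kp_{-k},\qquad L^*=\min\{L,(L^{**})^2\}.$$
Their Theorems 3.1–3.3 give the squared error rate $1/L$ for least squares with sub-Gaussian errors. For a Huber estimator they give $1/L^*$ with four moments and $1/L^{**}$ with $2+\epsilon$ moments. The last rate does not improve with $T$, and every mode receives the rate of the worst one. Independence also excludes shocks that hit many cells at once, such as the multivariate $t$ errors in their simulations.

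Other contributions relax some of these restrictions. With Gaussian errors the benchmark for mode $k$ is $1/(Tp_{-k})$ (Han et al., 2024). Barigozzi et al. (2022) allow weakly correlated errors with at least four moments, and Barigozzi, Cho and Maeng (2024) use truncation to reach $2+2\epsilon$ moments under weak dependence. Auddy and Yuan (2022) and Shen and Xia (2023) treat tensor decomposition with independent heavy-tailed entries. Zhang et al. (2024) analyse truncated gradient descent for tensor regression and tensor PCA under $1+\epsilon$ moments of projections. For vector data, He et al. (2022) and Cen, Yan and Cho (2026) obtain $1/T+1/p^2$ without moments, but require factors and errors to be jointly elliptical. None of these works gives the optimal rate in (1.1) for dependent, non-elliptical errors with infinite variance.

### 1.1 Contributions and paper organization

We bound the $\alpha$-th moment of every unit-norm linear combination of the errors, and leave their cross-sectional law otherwise unrestricted. Our main result is that the minimax squared error for $A_k$ has the following order.

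| | $0<\alpha\le1$ | $1<\alpha\le2$ |
|---|---|---|
| General errors: $\rho_k$ | $\dfrac1{Tp_{-k}}+\dfrac1p$ | $\dfrac1{Tp_{-k}}+\dfrac1p\Big(\dfrac{p_k}T\Big)^{2-2/\alpha}+\dfrac1{p^{\alpha}}$ |
| Symmetric, serially independent errors: $\rho_k^s$ | $\dfrac1{Tp_{-k}}+\dfrac1{p^{1+\alpha}}$ | $\dfrac1{Tp_{-k}}+\dfrac1{p^2}$ |

Every entry is at most $3/L$. Thus the sub-Gaussian rate of BHLT is attainable even when the errors are dependent and have no mean. As a second contribution, we show that BHLT's own estimator attains $1/L$ under dependence when $\alpha=2$.

For example, take $K=3$, $p_k=m$ and $T=m^2$. BHLT obtain $m^{-2}$ with $2+\epsilon$ moments and $m^{-3}$ with sub-Gaussian errors. We obtain $m^{-3}$ for every $\alpha>0$, $m^{-11/3}$ for $\alpha=3/2$, and $m^{-4}$ for symmetric errors with $\alpha\ge1/3$.

Several ingredients are borrowed. Reweighting observations to minimise a spectral norm comes from robust mean estimation (Diakonikolas et al., 2019; Diakonikolas, Kane and Pensia, 2020; Hopkins, Li and Zhang, 2020). The middle term of $\rho_k$ is the analogue of the mean estimation rate of Cherapanamjeri et al. (2022), and its lower bound uses their idea of unobserved coordinates. Lemma A.2 adapts the barrier argument of Batson, Spielman and Srivastava (2012), with random shifts as in Srivastava and Vershynin (2013), to dependent vectors without a variance. Combining one-dimensional estimates over directions is also standard (Lugosi and Mendelson, 2019).

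Section 2 defines the estimators, Section 3 gives the assumptions and results, and Section 4 concludes. Lemmas and proofs are in Appendices A and B.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and set $r=\prod_kr_k$ and $r_{-k}=r/r_k$. Mode-$k$ unfoldings are $X_{k,t}$, $F_{k,t}$ and $E_{k,t}$. Put $U_k=A_k/\sqrt{p_k}$ and $U=U_K\otimes\dots\otimes U_1$, and let $U_{-k}$ be this product with $U_k$ omitted. The same conventions apply to estimates. With $x_t=\mathrm{vec}(\mathcal X_t)/\sqrt p$, $f_t=\mathrm{vec}(\mathcal F_t)$ and $e_t=\mathrm{vec}(\mathcal E_t)/\sqrt p$, the model reads $x_t=Uf_t+e_t$. The loss is
$$\mathcal D^2(\widehat A_k,A_k)=\min_{R\text{ orthogonal}}p_k^{-1}\|\widehat A_k-A_kR\|_F^2,$$
and $R_k$ denotes a minimiser.

The order $K$ and the ranks are fixed and known. Limits are taken as $\min\{T,p\}\to\infty$. Constants $c,C$ depend only on $K$, the ranks and the constants in the assumptions. All $O_P$ bounds are uniform over the models satisfying those assumptions.

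## 2. Methodology

The estimators use an upper bound $M$ and a lower bound $\lambda$ on the size of the factors, defined in Assumption 1. Set
$$\pi_0=\frac{\lambda}{32M^2},\qquad n=\lfloor T/3\rfloor,\qquad I_1=\{1,\dots,n\},\qquad I_2=\{T-n+1,\dots,T\}.$$

### 2.1 Initial estimation and projection

Let $W$ have columns $n^{-1/2}x_t/(1+\|x_t\|)$, $t\in I_1$, and let $\widetilde W$ be its best rank-$r$ approximation. Regard $\widetilde W$ as a $p_1\times\dots\times p_K\times n$ tensor, and let $V_k$ contain the $r_k$ leading left singular vectors of its mode-$k$ unfolding. For a given mode $k$ and $t\in I_2$, define
$$Y_t=X_{k,t}V_{-k}/\sqrt p,\qquad Z_t=V_k^\top Y_t,\qquad J=\{t\in I_2:\|Z_t\|_F\le2M\}.$$
We regress $Y_t$ on $Z_t$ over $J$. Each method below returns a $p_k\times r_k$ coefficient matrix $\widehat B$. The loading estimator is $\sqrt{p_k}$ times an orthonormal basis of an $r_k$-dimensional space containing the columns of $\widehat B$.

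### 2.2 Estimation based on spectral weights

Huber weights depend on the length of each residual. The following weights also respond to moderately large residuals that share a direction. Put $\gamma=p_k/T$ if $\alpha>1$, and $\gamma=1$ otherwise.

**Algorithm 1.** Set $B^{(0)}=V_k$ and $N=\lceil\log_2(Tp)\rceil$. For $i=0,\dots,N-1$:

1. Compute $\hat z_t=\mathrm{vec}(Y_t-B^{(i)}Z_t)$ for $t\in J$.
2. Minimise $u$, to additive accuracy $1/(Tp)$, over $u\ge0$ and $w\in[0,1]^J$ subject to
$$\frac1n\sum_{t\in J}w_t\hat z_t\hat z_t^\top\preceq uI,\qquad \frac1n\sum_{t\in J}(1-w_t)\le\min\{\pi_0,\gamma+u\}. \tag{2.1}$$
3. Set $B^{(i+1)}=\big(\sum_Jw_tY_tZ_t^\top\big)\big(\sum_Jw_tZ_tZ_t^\top\big)^{-1}$, keeping $B^{(i)}$ if the inverse does not exist.

The loading estimator obtained from $B^{(N)}$ is $\widehat A_k^W$. Step 2 is a semidefinite program, so the algorithm runs in polynomial time. It does not use the error scale, and it depends on $\alpha$ only through whether $\alpha>1$.

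### 2.3 Estimation based on Huber loss functions

Let $H_h(x)=x^2/2$ for $|x|\le h$, and $H_h(x)=h|x|-h^2/2$ otherwise. For symmetric errors we use two further estimators, with a constant $c_h$ specified in Theorem 3.3.

The estimator $\widehat A_k^R$ is obtained by minimising the convex function $\sum_JH_h(\|Y_t-BZ_t\|_F)$ with $h=c_h/\sqrt{p_{-k}}$.

For $\widehat A_k^D$, take $h=c_h/\sqrt p$ and a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^{p_k}$ with $|\mathcal N|\le5^{p_k}$. Set
$$a_v\in\arg\min_a\sum_{t\in J}\sum_{l=1}^{r_{-k}}H_h\big((v^\top Y_t-a^\top Z_t)_l\big),\qquad \widehat B\in\arg\min_B\max_{v\in\mathcal N}\|B^\top v-a_v\|.$$
This last estimator takes time exponential in $p_k$. Its role is to identify the minimax rate.

## 3. Assumptions and rates of convergence

### 3.1 Assumptions

**Assumption 1.** For all $k$, $A_k^\top A_k=p_kI$. The factors are nonrandom, $\|\mathcal F_t\|_F\le M$, and $n^{-1}\sum_{t\in I_l}F_{k,t}F_{k,t}^\top\succeq\lambda I$ for $l=1,2$, where $\lambda>0$.

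**Assumption 2.** Let $\alpha\in(0,2]$ and $\beta=\alpha/(1+\alpha)$. For some filtration $(\mathcal G_t)_{t\in\mathbb Z}$ we have $\mathrm{vec}(\mathcal E_t)=\sum_{j\ge0}\eta_{t,j}$, where $\eta_{t,j}$ is $\mathcal G_{t-j}$-measurable and:

(i) for all $v\in\mathbb R^p$,
$$\mathbb E\big[|v^\top\eta_{t,j}|^\alpha\mid\mathcal G_{t-j-1}\big]\le\sigma_{t,j}^\alpha\|v\|^\alpha,$$
where $\sigma_{t,j}$ is $\mathcal G_{t-j-1}$-measurable, $\mathbb E\sigma_{t,j}^\alpha\le\sigma_j^\alpha$, and $\sum_j\sigma_j^\beta\le\sigma^\beta$ for a constant $\sigma>0$;

(ii) if $\alpha>1$, then $\mathbb E[\eta_{t,j}\mid\mathcal G_{t-j-1}]=0$.

**Assumption 3.** $\big(\sum_{j>n}\sigma_j^\beta\big)^{1/\beta}\le\sigma(Tp)^{-1/2}$.

**Assumption 4.** The $\mathcal E_t$ are independent over $t$, $\mathcal E_t$ has the same law as $-\mathcal E_t$, and $\mathbb E|v^\top\mathrm{vec}(\mathcal E_t)|^\alpha\le\sigma^\alpha\|v\|^\alpha$ for all $v$.

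We read BHLT's bounds on factors and moments as uniform, as their proofs do. Their conditions then imply Assumptions 1–3 with $\alpha=2$ for large $T$. In particular, convergence of $T^{-1}\sum_{t\le T}F_{k,t}F_{k,t}^\top$ implies convergence of the averages over $I_1$ and $I_2$.

Assumption 2 uses a martingale decomposition in the style of Hannan (1973). It allows linear processes, random volatility and laws that change over time. It covers BHLT's autoregressive multivariate $t_\nu$ errors for $\alpha<\nu$. When $\alpha<2$, the bound on all projections is stronger than a bound on each cell, and it excludes i.i.d. cells with infinite variance.

Assumption 3 holds automatically for martingale differences and, for large $T$, for finite moving averages. With geometric decay it holds once $T\ge C\log p$. No other relation between $T$ and the dimensions is imposed. Assumption 4 implies Assumptions 2 and 3.

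### 3.2 Rates of convergence

We begin with the estimator of BHLT. Let $(\widehat A_k^H,\widehat{\mathcal F}_t^H)$ minimise
$$\sum_{t=1}^TH_\tau\big(\|\mathcal X_t-\mathcal F_t\times_{k=1}^KA_k\|_F/\sqrt p\big)$$
over factors of norm at most $M$ and over any set of normalised loadings containing the true ones. The threshold $\tau\in[\tau_0,\infty]$ may depend on the data, where $\tau_0>0$ is a constant. The choice $\tau=\infty$ gives least squares.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold with $\alpha=2$. Then $\mathcal D^2(\widehat A_k^H,A_k)=O_P(1/L)$ for all $k$, and*
$$\frac1T\sum_{t=1}^T\big\|\widehat{\mathcal F}_t^H-\mathcal F_t\times_{k=1}^KR_k^\top\big\|_F^2=O_P(1/L).$$

BHLT normalise the factor second-moment matrices to be diagonal and ordered, and use sign matrices in place of $R_k$. Identification up to signs requires distinct limiting eigenvalues. In that case the factor bound and the Davis–Kahan theorem put $R_k$ within $O_P(L^{-1/2})$ of a sign matrix, so Theorem 3.1 also holds in their form.

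The next theorem allows infinite variance and gives each mode its own rate.

**Theorem 3.2.** *Let Assumptions 1–3 hold with $\alpha\in(0,2]$. Then $\mathcal D^2(\widehat A_k^W,A_k)=O_P(\rho_k)$ for all $k$.*

Define $\widehat{\mathcal F}_t=\mathcal X_t\times_{k=1}^K(\widehat A_k^W)^\top/p$, and the common components $\mathcal S_t=\mathcal F_t\times_{k=1}^KA_k$ and $\widehat{\mathcal S}_t=\widehat{\mathcal F}_t\times_{k=1}^K\widehat A_k^W$.

**Corollary 3.1.** *Under the same assumptions,*
$$\Big\{\frac1T\sum_{t=1}^T\Big(\big\|\widehat{\mathcal F}_t-\mathcal F_t\times_{k=1}^KR_k^\top\big\|_F+p^{-1/2}\|\widehat{\mathcal S}_t-\mathcal S_t\|_F\Big)^\alpha\Big\}^{2/\alpha}=O_P(1/L).$$

Symmetry permits faster rates.

**Theorem 3.3.** *Let Assumptions 1 and 4 hold, and let $c_h$ be a sufficiently large constant.*

*(i) There is $c_0>0$ such that the estimator $\widehat A_k$ equal to $\widehat A_k^D$ when $p_k\le c_0T$, and to $\widehat A_k^W$ otherwise, satisfies $\mathcal D^2(\widehat A_k,A_k)=O_P(\rho_k^s)$.*

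*(ii) $\mathcal D^2(\widehat A_k^R,A_k)=O_P\big(p_{-k}^{-1}(T^{-1}+p^{-\min\{\alpha,1\}})\big)$.*

By (ii), a single convex regression attains $1/(Tp_{-k})$ whenever $T\le p^{\min\{\alpha,1\}}$. If the errors are i.i.d. over time but asymmetric, the differences $\mathcal X_{2t}-\mathcal X_{2t-1}$ have symmetric errors. Theorem 3.3 then applies to them, provided the differenced factors satisfy Assumption 1.

### 3.3 Lower bounds

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3, and $\mathcal P^s$ the class satisfying Assumptions 1 and 4.

**Theorem 3.4.** *Let $\alpha\in(0,2]$, $p_k>r_k$ and $M^2\ge100r\lambda$. There is $c>0$ such that, for all large $T$,*
$$\inf_{\widehat A_k}\sup_{\mathcal P}\mathbb P\big(\mathcal D^2(\widehat A_k,A_k)\ge c\rho_k\big)\ge\frac1{10},\qquad \inf_{\widehat A_k}\sup_{\mathcal P^s}\mathbb P\big(\mathcal D^2(\widehat A_k,A_k)\ge c\rho_k^s\big)\ge\frac1{10}.$$

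Hence both rates are minimax. The proof uses only serially independent errors, so the serial dependence allowed in $\mathcal P$ costs nothing in rate.

## 4. Conclusion

Robust estimation of tensor loadings needs neither a variance nor independence across cells. The optimal rate changes form at $\alpha=1$, and it differs between symmetric and general errors when $\alpha<2$.

Our results assume bounded, strong factors and known ranks, and we claim optimality only for the loadings. We leave open whether $\rho_k^s$ can always be attained in polynomial time. We also leave open the exact rate for identically distributed errors, since our lower bounds let the error law vary with $t$.

## Appendix A. Preliminary lemmas

For a sequence $y=(y_t)$ of $m$ vectors, define the norm
$$[\![y]\!]=\Big\|\frac1m\sum_ty_ty_t^\top\Big\|^{1/2}.$$
Matrices are vectorised first. If $G_t$ and $C_t$ have at most $r$ columns, applying Cauchy–Schwarz column by column gives
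$$\Big\|\frac1m\sum_tG_tC_t^\top\Big\|_F\le\sqrt r\,[\![G]\!]\Big(\frac1m\sum_t\|C_t\|_F^2\Big)^{1/2}. \tag{A.1}$$
We also use the standard principal-angle relations
$$\mathcal D(\widehat A_k,A_k)/\sqrt2\le\|(I-\widehat U_k\widehat U_k^\top)U_k\|_F=\|(I-U_kU_k^\top)\widehat U_k\|_F. \tag{A.2}$$
Put $\kappa=1/\mathbb E|g|^\alpha$, where $g$ is standard normal.

**Lemma A.1.** *(i) Suppose $\mathbb E[|v^\top z|^\alpha\mid\mathcal G]\le s^\alpha\|v\|^\alpha$ for all $v$. Then $\mathbb E[\|Qz\|^\alpha\mid\mathcal G]\le\kappa s^\alpha\|Q\|_F^\alpha$ for every $\mathcal G$-measurable matrix $Q$.*

*(ii) Under Assumption 2, $\mathbb E\|Qe_t\|^\alpha\le C(q^2/p)^{\alpha/2}$ for nonrandom $Q$ with $\|Q\|_F\le q$. If Assumption 3 also holds and $t\in I_2$, then $Q$ may be $\mathcal G_n$-measurable.*

*(iii) Under Assumptions 1 and 2, for every fixed positive nonincreasing function $\phi$,*
$$1\Big/\lambda_{\min}\Big(\frac1n\sum_{t\in I_1}\phi(\|e_t\|)F_{k,t}F_{k,t}^\top\Big)=O_P(1).$$

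*Proof.* (i) For an independent standard normal vector $g$, we have $\|Qz\|^\alpha=\kappa\,\mathbb E_g|g^\top Qz|^\alpha$. Take conditional expectations and use $\mathbb E_g\|Q^\top g\|^\alpha\le\|Q\|_F^\alpha$.

(ii) Apply (i) to each lag and sum. This is valid because $(\mathbb E\|\cdot\|^\alpha)^{\beta/\alpha}$ is subadditive for $\beta\le\min\{1,\alpha\}$. If $t\in I_2$ and $j\le n$, then $\mathcal G_n\subset\mathcal G_{t-j-1}$, so (i) applies to random $Q$ at these lags. For the remaining lags, (i) and Assumption 3 give
$$\mathbb E\Big\|p^{-1/2}\sum_{j>n}\eta_{t,j}\Big\|^\alpha\le C(Tp)^{-\alpha/2}. \tag{A.3}$$

(iii) By (ii), the fraction of $t\in I_1$ with $\|e_t\|>D$ has mean at most $CD^{-\alpha}$. When this fraction is at most $\lambda/(2M^2)$, the smallest eigenvalue is at least $\phi(D)\lambda/2$. ∎

**Lemma A.2.** *Let $z_1,\dots,z_m\in\mathbb R^d$ be adapted to $(\mathcal H_t)$. Suppose $\mathbb E[|v^\top z_t|^\alpha\mid\mathcal H_{t-1}]\le s_t^\alpha\|v\|^\alpha$ for all $v$, where $s_t$ is predictable and $\mathbb Es_t^\alpha\le s^\alpha$ with $s>0$. For $\pi\in(0,1]$, put $\nu^2=s^2\pi^{-2/\alpha}(d/m+\pi)$. There are adapted $\xi_t\ge1$ such that, with $\tilde z_t=z_t/\xi_t$:*

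*(a) $\mathbb E[\xi_t^\alpha1\{\xi_t>1\}]\le\pi$;*

*(b) $\mathbb E[\![\tilde z]\!]^2\le C\nu^2$;*

*(c) if $\alpha>1$ and $\mathbb E[z_t\mid\mathcal H_{t-1}]=0$, then $\mathbb E\|m^{-1}\sum_tc_t\tilde z_t\|\le C\sqrt\pi\,\nu$ for predictable scalars $|c_t|\le1$.*

*Proof.* Put $\ell=12\kappa^{2/\alpha}s^2\pi^{-2/\alpha}$, $u_0=d\ell$ and $S_t=\sum_{i\le t}\tilde z_i\tilde z_i^\top$. We construct $\xi_t$ and $u_t$ so that
$$S_t\prec u_tI,\qquad \mathrm{Tr}\,(u_tI-S_t)^{-1}\le1/\ell. \tag{A.4}$$
This holds at $t=0$. Given step $t-1$, let $G=(u_{t-1}I-S_{t-1})^{-1}$ and define
$$q_t=4z_t^\top\Big(\frac G{\mathrm{Tr}\,G}+\frac{G^2}{\mathrm{Tr}\,G^2}+\frac Id\Big)z_t,\qquad \xi_t^2=\max\{1,q_t/\ell\},\qquad \delta_t=\min\{q_t,\ell\}.$$
Set $u_t=u_{t-1}+\delta_t$. Since $\delta_t=q_t/\xi_t^2$,
$$\tilde z_t^\top G\tilde z_t\le\tfrac14,\qquad \tilde z_t^\top G^2\tilde z_t\le\tfrac14\delta_t\mathrm{Tr}\,G^2,\qquad\|\tilde z_t\|^2\le d\delta_t.$$

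The matrix $\bar G=(u_tI-S_{t-1})^{-1}$ commutes with $G$. As $\delta_t\|G\|\le1$, it satisfies $G/2\preceq\bar G\preceq G$. Hence $\tilde z_t^\top\bar G\tilde z_t\le1/4$, which gives $S_t\prec u_tI$. By the Sherman–Morrison formula and $G-\bar G=\delta_tG\bar G$,
$$\mathrm{Tr}\,(u_tI-S_t)^{-1}=\mathrm{Tr}\,\bar G+\frac{\tilde z_t^\top\bar G^2\tilde z_t}{1-\tilde z_t^\top\bar G\tilde z_t}\le\mathrm{Tr}\,G-\frac{\delta_t}2\mathrm{Tr}\,G^2+\frac{\delta_t}3\mathrm{Tr}\,G^2.$$
This proves (A.4).

The quadratic form $q_t$ has a predictable matrix of trace 12. Lemma A.1(i) therefore yields
$$\mathbb E[(q_t/\ell)^{\alpha/2}\mid\mathcal H_{t-1}]\le\pi(s_t/s)^\alpha. \tag{A.5}$$
This gives (a), and also $\mathbb E\delta_t\le\ell\pi$. Thus $\mathbb E\|S_m\|\le\mathbb Eu_m\le\ell(d+m\pi)$, which is (b).

For (c), let $\mu_t=\mathbb E[\tilde z_t\mid\mathcal H_{t-1}]=-\mathbb E[(1-\xi_t^{-1})z_t\mid\mathcal H_{t-1}]$. Hölder's inequality in each direction and (A.5) give
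$$\|\mu_t\|\le s_t\,\mathbb P(\xi_t>1\mid\mathcal H_{t-1})^{1-1/\alpha}\le s_t^\alpha s^{1-\alpha}\pi^{1-1/\alpha}.$$
The martingale differences $c_t(\tilde z_t-\mu_t)$ have second moments at most $d\ell\pi$. So the expectation in (c) is at most $(d\ell\pi/m)^{1/2}+s\pi^{1-1/\alpha}\le C\sqrt\pi\,\nu$. ∎

**Lemma A.3.** *Let Assumption 2 hold. Let $\Pi$ be $d\times p$ with $\|\Pi\|\le3$, and let $\mathcal I$ be a block of $m$ dates. Suppose either that $\Pi$ is nonrandom, or that $\mathcal I=I_2$, $\Pi$ is $\mathcal G_n$-measurable and Assumption 3 holds. For $\pi\in(0,1]$, put $\nu^2=p^{-1}\pi^{-2/\alpha}(d/m+\pi)$.*

*(i) There are random vectors $\tilde e_t$ and a random set $\mathcal B\subset\mathcal I$ such that*
$$\Pi e_t=\tilde e_t\ \text{ for }t\notin\mathcal B,\qquad\mathbb E|\mathcal B|\le\pi m,\qquad\mathbb E[\![\tilde e]\!]\le C\nu.$$
*In the second case, if $\alpha>1$, then also $\mathbb E\|m^{-1}\sum_tc_t\tilde e_t\|\le C\sqrt\pi\,\nu$ for $\mathcal G_n$-measurable $|c_t|\le1$.*

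*(ii) If $\alpha=2$ and $\Pi$ is nonrandom, then*
$$\Lambda(\Pi):=\sup_{\|v\|=1}\frac1T\sum_{t=1}^T|v^\top\Pi e_t|=O_P\Big(\sqrt{(1+d/T)/p}\Big).$$

*Proof.* (i) For each lag with $\sigma_j>0$, apply Lemma A.2 to $z_{t,j}=\Pi\eta_{t,j}/\sqrt p$. Use the filtration $(\mathcal G_{t-j})_t$, the scale $3\sigma_j/\sqrt p$ and the level $\pi_j=(\pi/2)(\sigma_j/\sigma)^\beta$. In the second case, do this only for $j\le n$. Set
$$\tilde e_t=\sum_j\tilde z_{t,j},\qquad\mathcal B=\bigcup_j\{t:\xi_{t,j}>1\}.$$
We have $\sum_j\pi_j\le\pi/2$. Since $1-\beta/\alpha=\beta$, we also have $\sum_j\sigma_j\pi_j^{-1/\alpha}\le\sigma(2/\pi)^{1/\alpha}$. The bounds follow from the triangle inequality.

In the second case there remains $p^{-1/2}\Pi\sum_{j>n}\eta_{t,j}$. Add this term to $\tilde e_t$ if its norm is at most $C'\pi^{-1/\alpha}(Tp)^{-1/2}$, and otherwise add $t$ to $\mathcal B$. By (A.3), the latter has probability at most $\pi/2$ for a large constant $C'$. The added term has norm at most $C'\nu$. If $\alpha>1$, its expected norm is at most $C(Tp)^{-1/2}\le C\sqrt\pi\,\nu$.

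(ii) Apply Lemma A.2 with level 1 at every lag. Cauchy–Schwarz gives
$$\Lambda(\Pi)\le\sum_j\Big(\frac1T\sum_t\xi_{t,j}^2\Big)^{1/2}[\![\tilde z_{\cdot,j}]\!].$$
Take expectations, using $\mathbb E\xi_{t,j}^2\le2$ and $\sum_j\sigma_j\le\sigma$. ∎

**Lemma A.4.** *Under Assumptions 1 and 2, $\|(I-V_kV_k^\top)U_k\|_F=o_P(1)$ for all $k$.*

*Proof.* Write $W=W^0+W^e$, with columns $n^{-1/2}\omega_tUf_t$ and $n^{-1/2}\omega_te_t$, where $\omega_t=(1+\|x_t\|)^{-1}$. Since $\omega_t\|e_t\|\le1+M$, Lemma A.3 with $\Pi=I$ gives
$$\mathbb E\|W^e\|\le C\pi^{-1/\alpha}(1/n+1/p)^{1/2}+(1+M)\sqrt\pi$$
for every $\pi\in(0,1]$. Hence $\|W^e\|=o_P(1)$. As $W^0$ has rank at most $r$,
$$\|\widetilde W-W^0\|_F\le2\sqrt{2r}\,\|W^e\|=o_P(1).$$

The mode-$k$ unfolding $W^0_{(k)}$ has rank at most $r_k$. The optimality of $V_k$ therefore gives $\|(I-V_kV_k^\top)W^0_{(k)}\|_F\le2\|\widetilde W-W^0\|_F$. Finally,
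$$W^0_{(k)}W^{0\top}_{(k)}=U_k\Big(\frac1n\sum_{t\in I_1}\omega_t^2F_{k,t}F_{k,t}^\top\Big)U_k^\top,$$
and Lemma A.1(iii) applies because $\omega_t\ge(1+M+\|e_t\|)^{-1}$. ∎

By Lemma A.4, the event $\Omega_0=\{\sigma_{\min}^2(V^\top U)\ge1/2\}\in\mathcal G_n$ has probability tending to one. On $\Omega_0$, define for $t\in I_2$
$$B=U_k(V_k^\top U_k)^{-1},\qquad\zeta_t=Y_t-BZ_t,\qquad Z_t^0=V_k^\top U_kF_{k,t}U_{-k}^\top V_{-k},\qquad\bar Z_t=Z_t1\{t\in J\}.$$

**Lemma A.5.** *Under Assumptions 1–3, the following hold on $\Omega_0$.*

*(i) $\mathrm{vec}(\zeta_t)=\Pi e_t$ for a $\mathcal G_n$-measurable $\Pi$ with $p_kr_{-k}$ rows and $\|\Pi\|\le3$.*

*(ii) For $l=1,2$, $n^{-1}\sum_{t\in I_2}\|\bar Z_t-Z_t^0\|_F^l=O_P(p^{-\min\{\alpha,l\}/2})$.*

*(iii) With probability tending to one, $n^{-1}\sum_{t\in I_2}w_t\bar Z_t\bar Z_t^\top\succeq(\lambda/4)I$ for all $w\in[0,1]^{I_2}$ with $\sum_t(1-w_t)\le\pi_0n$.*

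*(iv) The loading estimator obtained from any $\widehat B$ satisfies $\mathcal D(\widehat A_k,A_k)\le\sqrt2\|\widehat B-B\|_F$.*

*Proof.* (i) We have $(I-BV_k^\top)U_k=0$ and $\|B\|\le\sqrt2$. Hence $\zeta_t=(I-BV_k^\top)E_{k,t}V_{-k}/\sqrt p$. Off $\Omega_0$, set $\Pi=0$.

(ii) Since $\|Z_t^0\|_F\le M$ and $\|Z_t-Z_t^0\|_F=\|V^\top e_t\|$, considering $t\in J$ and $t\notin J$ separately gives
$$\|\bar Z_t-Z_t^0\|_F\le3\min\{\|V^\top e_t\|,M\}.$$
Now apply Lemma A.1(ii).

(iii) We have $n^{-1}\sum_tZ_t^0Z_t^{0\top}\succeq\lambda\sigma_{\min}^2(V^\top U)I\succeq(\lambda/2)I$. Replacing $Z_t^0$ by $\bar Z_t$ changes this matrix by $o_P(1)$. Inserting the weights changes it by at most $4M^2\pi_0=\lambda/8$.

(iv) Use (A.2) and $(I-\widehat U_k\widehat U_k^\top)U_k=(I-\widehat U_k\widehat U_k^\top)(B-\widehat B)V_k^\top U_k$. ∎

## Appendix B. Proofs

### Proof of Theorem 3.1

Put $P_k=U_kU_k^\top$, $P=UU^\top$ and $\omega_t=\min\{1,\tau_0/(\|e_t\|+2M)\}$. We compare the fit $\hat s_t=\widehat U\hat f_t$ with two feasible fits, $s_t=Uf_t$ and $s_t=P\hat s_t$. In both cases, with $\Delta_t=\hat s_t-s_t$,
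$$\|x_t-\hat s_t\|^2-\|x_t-s_t\|^2=\|\Delta_t\|^2-2e_t^\top\Delta_t.$$
Between these two squared norms, the derivative of $y\mapsto2H_\tau(\sqrt y)$ lies in $[\omega_t,1]$. Optimality and the mean value theorem give
$$\sum_t\omega_t\|\Delta_t\|^2\le2\sum_t|e_t^\top\Delta_t|. \tag{B.1}$$
For any $Q$ with $r$ columns, we also have
$$\frac1T\sum_t\|Q^\top\Pi e_t\|\le\sqrt r\,\|Q\|_F\,\Lambda(\Pi). \tag{B.2}$$

First take $s_t=Uf_t$. By (B.1), (B.2) and Lemma A.3(ii),
$$\frac1T\sum_t\omega_t\|\hat s_t-Uf_t\|^2\le4Mr\Lambda(I)=o_P(1).$$
Apply Weyl's inequality to the $r_k$-th singular values of the concatenated mode-$k$ unfoldings of $\sqrt{\omega_t/T}\,\hat s_t$ and $\sqrt{\omega_t/T}\,Uf_t$. Together with Lemma A.1(iii), this gives
$$1\Big/\lambda_{\min}\Big(\frac1T\sum_t\omega_t\widehat F_{k,t}\widehat F_{k,t}^\top\Big)=O_P(1).$$

Next take $s_t=P\hat s_t$, and let $\delta=\max_k\|(I-P_k)\widehat U_k\|_F$. Since $\|\Delta_t\|\ge\|(I-P_k)\widehat U_k\widehat F_{k,t}\|_F$ for each $k$, (B.1) yields
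$$\delta^2\le O_P(1)\,\frac1T\sum_t\|\widehat U^\top(I-P)e_t\|.$$
Let $\Pi_k^\top$ be $U$ with its factor $U_k$ replaced by $I_{p_k}$. Expanding the Kronecker product of the matrices $P_k\widehat U_k+(I-P_k)\widehat U_k$ gives
$$(I-P)\widehat U=\sum_k\Pi_k^\top Q_k+Q_0,\qquad\|Q_k\|_F\le C\delta,\quad\|Q_0\|_F\le C\delta^2.$$
Lemma A.3(ii) gives $\Lambda(\Pi_k)=O_P(L^{-1/2})$. By (B.2), $\delta^2\le O_P(L^{-1/2})\delta+o_P(1)\delta^2$. Hence $\delta^2=O_P(1/L)$, and (A.2) gives the loading bound.

Finally, $\hat f_t$ is the projection of $\widehat U^\top x_t$ on the ball of radius $M$. With $R=R_K\otimes\dots\otimes R_1$, it follows that
$$\|\hat f_t-R^\top f_t\|\le\|\widehat U^\top x_t-R^\top f_t\|\le\|x_t\|\sum_k\mathcal D(\widehat A_k,A_k)+\|U^\top e_t\|. \tag{B.3}$$
Square, average over $t$ and use Lemma A.1(ii). ∎

### Proof of Theorem 3.2

*Step 1: the trimming level.* Set
$$\pi_*=\min\{1,\max\{\gamma,p^{-\alpha/2}\}\},\qquad\nu_*^2=p^{-1}\pi_*^{-2/\alpha}(p_k/T+\pi_*).$$
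There are three cases.

- If $\gamma\ge1$, then $\pi_*=1$ and $\nu_*^2=1/(Tp_{-k})+1/p$.
- If $p^{-\alpha/2}\le\gamma<1$, then $\pi_*=p_k/T$ and $\nu_*^2=2p^{-1}\pi_*^{1-2/\alpha}\le2p^{-\alpha/2}$.
- If $\gamma<p^{-\alpha/2}$, then $\pi_*=p^{-\alpha/2}$ and $\pi_*\le\nu_*^2\le2\pi_*$.

In each case,
$$\frac1{Tp}\le\nu_*^2\le2\pi_*,\qquad\pi_*\le\gamma+\nu_*^2,\qquad\pi_*\nu_*^2\le2\rho_k,\qquad\nu_*\to0. \tag{B.4}$$

Fix $\theta\in(0,1)$ and put $a=\pi_0^2/(16r)$. Apply Lemma A.3(i) to $\mathrm{vec}(\zeta_t)$ with $\pi=a\theta\pi_*$, and call the resulting matrices $\tilde\zeta_t$. By Markov's inequality and Lemma A.5, there is $D=D(\theta)\ge1$ such that the following event has probability at least $1-4\theta-o(1)$: $\Omega_0$ and the conclusion of Lemma A.5(iii) hold, and
$$|\mathcal B|\le a\pi_*n,\qquad[\![\tilde\zeta]\!]\le D\nu_*,\qquad\frac1n\sum_t\|\bar Z_t-Z_t^0\|_F^2\le D^2\pi_*,\qquad\Big\|\frac1n\sum_t\tilde\zeta_tZ_t^{0\top}\Big\|_F\le D\sqrt{\pi_*}\,\nu_*.$$
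For $\alpha\le1$, the last bound follows from (A.1) because $\pi_*=1$. The rest of the proof is deterministic on this event.

*Step 2: the weights.* Let $\delta_i=\|B^{(i)}-B\|_F$, so that $\|\hat z_t-\mathrm{vec}(\zeta_t)\|\le2M\delta_i$ on $J$. By (B.4), the pair
$$w_t=1\{t\notin\mathcal B\},\qquad u=(D\nu_*+2M\delta_i)^2$$
is feasible in (2.1). The computed pair therefore has $\sqrt u\le2D\nu_*+2M\delta_i$. Extend its weights by $w_t=1$ off $J$. Then
$$[\![(\sqrt{w_t}\,\zeta_t1\{t\in J\})_{t\in I_2}]\!]\le2D\nu_*+4M\delta_i,\qquad\frac1n\sum_t(1-w_t)\le\min\{\pi_0,\pi_*+u\}.$$

*Step 3: contraction.* Lemma A.5(iii) gives $\delta_{i+1}\le(4/\lambda)\|n^{-1}\sum_tw_t\zeta_t\bar Z_t^\top\|_F$. Write
$$w_t\zeta_t\bar Z_t^\top=\tilde\zeta_tZ_t^{0\top}+\tilde\zeta_t(\bar Z_t-Z_t^0)^\top-(1-w_t1\{t\notin\mathcal B\})\tilde\zeta_t\bar Z_t^\top+1\{t\in\mathcal B\}w_t\zeta_t\bar Z_t^\top.$$
By Steps 1–2 and (A.1), the averages of the four terms have norms at most, respectively,
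$$D\sqrt{\pi_*}\,\nu_*,\qquad\sqrt r\,D^2\sqrt{\pi_*}\,\nu_*,\qquad2M\sqrt r\,D\nu_*\big(\sqrt{2\pi_*}+\sqrt u\big),\qquad2M\sqrt{ra\pi_*}\,(2D\nu_*+4M\delta_i).$$
Insert the bound on $\sqrt u$ and use (B.4). For some $D'=D'(\theta)$,
$$\delta_{i+1}\le D'\sqrt{\rho_k}+\frac{\sqrt r}{\pi_0}\Big(\sqrt a+\frac{D\nu_*}2\Big)\delta_i.$$
The coefficient of $\delta_i$ is $1/4+o(1)$, so it is eventually at most $1/2$. Since $\delta_0\le3\sqrt r$, we obtain $\delta_N\le2D'\sqrt{\rho_k}+3\sqrt r/(Tp)$. As $\theta$ is arbitrary, Lemma A.5(iv) completes the proof. ∎

### Proof of Corollary 3.1

Here $\hat f_t=\widehat U^\top x_t$, so (B.3) holds. Moreover,
$$\|\widehat U\hat f_t-Uf_t\|\le\|\hat f_t-R^\top f_t\|+M\sum_k\mathcal D(\widehat A_k^W,A_k).$$
Average the $\alpha$-th powers. Then use Lemma A.1(ii), Theorem 3.2 and $\rho_k\le3/L$. ∎

### Proof of Theorem 3.3

We condition on $\mathcal G_n$ and work on $\Omega_0$, so that the $\zeta_t$ are independent and symmetric. Let $\Gamma=I_{p_k}$ for $\widehat A_k^R$, and $\Gamma=v\in\mathcal N$ for $\widehat A_k^D$. In either case, the deviation of the regression coefficient from $\Gamma^\top B$ minimises
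$$\Phi(\Delta)=\frac1n\sum_{t\in J}\ell(\Gamma^\top\zeta_t-\Delta Z_t).$$
The loss $\ell$ is convex and equals $\|\cdot\|_F^2/2$ on the ball of radius $h$. Its gradient $\psi$ is odd and has norm at most $\sqrt r\,h$. Put $\chi_\Gamma=\|n^{-1}\sum_t\psi(\Gamma^\top\zeta_t)\bar Z_t^\top\|_F$.

Suppose that
$$\#\{t\in I_2:\|\Gamma^\top\zeta_t\|_F>h/2\}\le\pi_0n,\qquad\chi_\Gamma<\lambda h/(32M). \tag{B.5}$$
For $\|\Delta\|_F\le h/(4M)$, the terms of $\Phi$ with $\|\Gamma^\top\zeta_t\|_F\le h/2$ are exactly quadratic, and the others are convex. On the event of Lemma A.5(iii), it follows that
$$\Phi(\Delta)-\Phi(0)\ge-\chi_\Gamma\|\Delta\|_F+\frac\lambda8\|\Delta\|_F^2.$$
By convexity, every minimiser then satisfies
$$\|\Delta\|_F\le8\chi_\Gamma/\lambda. \tag{B.6}$$

We now check (B.5). Lemma A.1(i) gives
$$\mathbb P(\|\Gamma^\top\zeta_t\|_F>h/2)\le\kappa(6\sigma\sqrt r/c_h)^\alpha,$$
which is at most $\pi_0/2$ for large $c_h$. By Hoeffding's inequality, the first condition in (B.5) fails with probability at most $e^{-n\pi_0^2/2}$. By Lemma A.5(ii),
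$$\chi_\Gamma\le\chi_\Gamma^0+h\,O_P(p^{-\min\{\alpha,1\}/2}),\qquad\chi_\Gamma^0=\Big\|\frac1n\sum_t\psi(\Gamma^\top\zeta_t)Z_t^{0\top}\Big\|_F,$$
where the $O_P$ term does not depend on $\Gamma$. The summands of $\chi_\Gamma^0$ are independent, centred by symmetry, and bounded by $Ch$.

(ii) For $\Gamma=I$, we have $\mathbb E(\chi_\Gamma^0)^2\le Ch^2/n$. Thus (B.5) holds with probability tending to one. The claim follows from (B.6) and Lemma A.5(iv).

(i) Hoeffding's inequality in each of the $r_k$ coordinates gives
$$\mathbb P\Big(\max_{v\in\mathcal N}\chi_v^0>xh\Big)\le2r\,5^{p_k}e^{-cnx^2}.$$
Hence $\max_v\chi_v^0=O_P(h\sqrt{p_k/T})$. If $p_k\le c_0T$ with $c_0$ small, union bounds also show that (B.5) holds for all $v\in\mathcal N$ with probability tending to one. By the net property, the definition of $\widehat B$ and (B.6),
$$\|\widehat B-B\|\le4\max_{v\in\mathcal N}\|a_v-B^\top v\|=O_P\Big(p^{-1/2}\big(\sqrt{p_k/T}+p^{-\min\{\alpha,1\}/2}\big)\Big).$$
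Lemma A.5(iv) gives the claim. If $p_k>c_0T$, then $\rho_k\le C/(Tp_{-k})$ and Theorem 3.2 applies. ∎

### Proof of Theorem 3.4

It suffices to prove the bound for each term of $\rho_k$ and $\rho_k^s$ separately. Fix any normalised loadings, and let $\mathcal F_t$ cycle through $M/2$ times the $r$ coordinate tensors. For large $T$, Assumption 1 then holds with constants $(M/2,24\lambda)$. Put $S_t=U_kF_{k,t}U_{-k}^\top$ and $g_t=S_t^\top u_1$, where $u_1$ is the first column of $U_k$.

Let $d=\lfloor p_k/(r_k+1)\rfloor$, and choose $d$ disjoint sets of $r_k+1$ coordinates. The $i$-th set supports a unit vector $b_i$ orthogonal to the columns of $U_k$. For $\omega\in\{\pm1\}^d$, put $b_\omega=d^{-1/2}\sum_i\omega_ib_i$.

For $\mu\in(0,1]$, define $A_k^\omega$ by replacing $u_1$ with $(u_1+\mu b_\omega)/\sqrt{1+\mu^2}$, and multiply the first row of $F_{k,t}$ by $\sqrt{1+\mu^2}$. The scaled signal becomes $S_t+\mu b_\omega g_t^\top$, and Assumption 1 holds with constants $(M,24\lambda)$. Writing $d_H$ for Hamming distance, direct calculation gives
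$$\mathcal D^2(A_k^\omega,A_k^{\omega'})\ge2\mu^2d_H(\omega,\omega')/d,\qquad\mathcal D^2(A_k^\omega,A_k)\ge\mu^2/2. \tag{B.7}$$

**Terms involving $T$.** Give $\omega$ the uniform prior. Suppose that every estimator of each $\omega_i$ errs with probability at least $0.15$. Let $A_k^{\hat\omega}$ be the candidate nearest to $\widehat A_k$. Then $d_H(\hat\omega,\omega)\ge d/20$ with probability at least $1/10$. On that event, (B.7) and the triangle inequality give $\mathcal D^2(\widehat A_k,A_k^\omega)\ge\mu^2/40$. We verify the supposition in two models.

*(a) The term $1/(Tp_{-k})$, in both classes.* Take i.i.d. $N(0,\sigma^2)$ errors and $\mu^2=cd/(Tp)$ with $c\le\min\{1,\sigma^2/M^2\}$. The sufficient statistics for the $\omega_i$ are independent normals whose means are at most one standard deviation from zero. Each error probability is therefore at least $\mathbb P(g>1)>0.15$.

*(b) The middle term of $\rho_k$, for $\alpha>1$.* Let $m_{it}$ be i.i.d. Bernoulli variables with mean $q=1/(2T)$, and set
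$$X_{k,t}/\sqrt p=S_t+\mu d^{-1/2}\sum_i\omega_i(m_{it}/q)\,b_ig_t^\top.$$
The errors are centred. Any unit-norm linear form of $\mathcal E_t$ equals $\mu\sqrt{p/d}\sum_iv_i(m_{it}/q-1)$ for some $v$ with $\|v\|\le M$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^\alpha\le2\sum_i\mathbb E|\xi_i|^\alpha$ for independent centred variables and $1\le\alpha\le2$. Since $\mathbb E|m_{it}/q-1|^\alpha\le2q^{1-\alpha}$ and $\sum_i|v_i|^\alpha\le d^{1-\alpha/2}M^\alpha$, the linear form has $\alpha$-th moment at most
$$4(M\mu\sqrt p)^\alpha(dq)^{1-\alpha}.$$
This is at most $\sigma^\alpha$ when $\mu^2=cp^{-1}(p_k/T)^{2-2/\alpha}$ and $c$ is small. With probability at least $1/2$, $m_{it}=0$ for every $t$, and then the data carry no information on $\omega_i$. Each error probability is thus at least $1/4$.

**Terms not involving $T$.** Take $\omega=(1,\dots,1)$ and $b=b_\omega$, and let
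$$X_{k,t}/\sqrt p=y_tS_t+z_t\,bg_t^\top.$$
We construct two laws for i.i.d. triples $(\varsigma_t,y_t,z_t)$ with the same $(y,z)$-marginal. Given $\varsigma$, the pair $(y,z)$ is centred at $(\varsigma,0)$ under the first law and at $(\varsigma,\mu\varsigma)$ under the second.

Conditionally on $(\varsigma_t)$, these are models with loadings $A_k$ and $A_k^\omega$ respectively, factors multiplied by $\varsigma_t$, and serially independent errors. We will have $|\varsigma|\le1$ and $\mathbb E\varsigma^2\ge1/12$. By Chebyshev's inequality, Assumption 1 then holds with probability $1-O(1/T)$.

The data have the same law in the two cases. By (B.7), every estimator has loss at least $\mu^2/8$ with probability at least $1/2-O(1/T)$ in one of the conditional models satisfying Assumption 1. It remains to construct the laws and verify the conditions on the errors.

*(c) The last term of $\rho_k$.* Let $\mu=cp^{-\max\{\alpha,1\}/2}\le1/2$, and let $\varsigma,\varsigma'$ be independent random signs. With probability $1-\mu$, set $(y,z)=(\varsigma/(1-\mu),0)$. Otherwise set $(y,z)=(0,\varsigma')$ under the first law and $(y,z)=(0,\varsigma)$ under the second.

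The marginals agree and the conditional means are as required. The scaled error has norm at most $C\mu$ with probability $1-\mu$, and at most $C$ otherwise. Hence
$$\mathbb E[\|\mathcal E_t\|_F^\alpha\mid\varsigma_t]\le Cp^{\alpha/2}(\mu^\alpha+\mu)\le\sigma^\alpha$$
for small $c$.

*(d) The last term of $\rho_k^s$.* Let $s=cp^{-1/2}\le1$, $\mu=s^{1+\min\{\alpha,1\}}/64$ and $\varphi(z)=e^{-|z|/s}/(2s)$. Set $m=1$ if $\alpha\le1$, and $m=\lceil1/s\rceil$ otherwise. In both cases $m\mu/s\le1/32$. Put $y^{(j)}=-1+2j/m$ for $0\le j\le m$.

With probability $1/2$, let $(y,z)=(0,0)$. Otherwise let $y$ be uniform on the points $y^{(j)}$, and let $z$ be independent with density $\varphi$. For the first law take $\varsigma=y$. Given $\varsigma$, the variable $z$ is symmetric with $\alpha$-th moment at most $2s^\alpha$, and $\mathbb E\varsigma^2\ge1/6$.

For the second law, use the coordinates $(y,\zeta)$ with $\zeta=z-\mu y$. Away from the atom, $\zeta$ has density $\varphi_j(\zeta)=\varphi(\zeta+\mu y^{(j)})$ on the line $y=y^{(j)}$, and $|\varphi_j-\varphi|\le2(\mu/s)\varphi$. Define the odd functions
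$$G_j(\zeta)=\sum_{i\le j}\{\varphi_i(\zeta)-\varphi_i(-\zeta)\}.$$
We have $G_{-1}=0$, and $G_m=0$ because $\varphi_i(-\zeta)=\varphi_{m-i}(\zeta)$. Also $|G_j|\le4m(\mu/s)\varphi\le\varphi/8$. Using positive and negative parts, define $\bar\varphi_j$ by
$$\varphi_j=\bar\varphi_j+G_j^++G_{j-1}^-.$$
Since $G_j^+(-\zeta)=G_j^-(\zeta)$, the function $\bar\varphi_j$ is even. Moreover $\bar\varphi_j\ge\varphi/2$.

The law of $(y,\zeta)$ is therefore a mixture of centrally symmetric pieces of three kinds:

- the atom, centred at $(0,0)$;
- $\bar\varphi_j$ on the line $y=y^{(j)}$, centred at $(y^{(j)},0)$;
- $G_j^+$ on $y=y^{(j)}$ together with $G_j^-$ on $y=y^{(j+1)}$, centred at $(y^{(j)}+1/m,0)$.

Let $\varsigma$ be the first coordinate of the centre of the selected piece. Given $\varsigma$, the pair $(y-\varsigma,\zeta)$ is centrally symmetric. The bound $\bar\varphi_j\ge\varphi/2$ gives $\mathbb E\varsigma^2\ge1/12$.

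On each of the half-lines $\zeta\ge\mu$ and $\zeta\le-\mu$, the density of every piece is a constant multiple of $\varphi$. Hence $\mathbb E[|\zeta|^\alpha\mid\varsigma]\le Cs^\alpha$.

If $\alpha>1$, then $|y-\varsigma|\le1/m\le s$. If $\alpha\le1$, then $y\ne\varsigma$ only on the single piece of the third kind. That piece has $\varsigma=0$, $|y|=1$ and probability at most $\mu/s\le s^\alpha$, whereas $\mathbb P(\varsigma=0)\ge1/2$. In both cases $\mathbb E[|y-\varsigma|^\alpha\mid\varsigma]\le2s^\alpha$.

Under the second law the scaled error is $(y_t-\varsigma_t)(S_t+\mu bg_t^\top)+\zeta_t\,bg_t^\top$. Thus under both laws $\mathcal E_t$ is conditionally symmetric, and
$$\mathbb E[\|\mathcal E_t\|_F^\alpha\mid\varsigma_t]\le C(s\sqrt p)^\alpha\le\sigma^\alpha$$
for small $c$. Assumption 4 holds, and $\mu^2$ has order $p^{-1-\min\{\alpha,1\}}$, as required. ∎
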